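\documentclass{article}
\title{Maximum-of-Norm Load Balancing, Norm by Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\da}{{\downarrow}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mnms}{\textsf{Max-Norm Makespan}}
\newcommand{\mnvs}{\textsf{Max-Norm Vector Scheduling}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

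\begin{abstract}
In \emph{maximum-of-norm makespan minimization}, jobs are assigned to unrelated machines, the load of a machine is a symmetric monotone norm $f$ of the sizes of its jobs, and the largest load is minimized. Constant-factor approximations are known for a few norms, an $O(\log n)$-approximation for all of them, and super-constant hardness for specially constructed ones.

We determine the approximability of this problem for \emph{every individual} symmetric monotone norm $f$ on $\R^d$, up to a factor $O((\log\log d)^2)$. It is governed by an explicit quantity $\kappa(f)$, which measures how large the concatenation of $T$ vectors can be when each of them can be repeated $2^T$ times inside the unit ball. Given a value oracle for $f$, we obtain a deterministic $O(\kappa(f)(\log\log d)^2)$-approximation. For every fixed $f$, approximation within $c\,\kappa(f)$ is NP-hard, where $c>0$ is an absolute constant.

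We also consider jobs that are non-negative vectors, the load being the norm of their sum. Here we prove an exact dichotomy. If a family of symmetric monotone norms does not contain arbitrarily large copies of $L_\infty$ on disjoint supports, a randomized constant-factor approximation exists. Otherwise every constant factor is NP-hard.
\end{abstract}

\section{Introduction}

A schedule on unrelated machines gives each machine a vector, namely the sizes of the jobs it receives, and the quality of the schedule depends on how these vectors are turned into numbers. Adding up the entries yields the classical makespan, which has a $2$-approximation~\cite{lst}. Deng~\cite{deng} proposed to evaluate each vector by an arbitrary symmetric monotone norm $f$ and to minimize the largest value. That paper gives a constant factor when $f$ is the $L_p$ norm of the $\ell$ largest entries, and $O(\log n)$ when $f$ is a maximum of ordered norms. It also shows that its analysis loses a logarithm already for the ordered norm with weights $\sqrt k-\sqrt{k-1}$. Deng, Li and Rabani~\cite{dlr} obtained $O(\log n)$ for all symmetric monotone norms and asked for a constant. Ayyadevara, Bansal and Prabhu~\cite{abp} answered negatively. For a sum of $\topl$ norms at well-separated scales, the configuration LP has gap $\Omega(\sqrt{\log n})$, and the problem is $\Omega(\log^\delta n)$-hard for some $\delta>0$ unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$.

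These results exhibit some easy norms and some hard ones, but they do not say how hard the problem is for a given norm, or which feature of the norm is responsible. We study this question for the original problem and for its extension to jobs that use several resources.

Throughout, $\calJ$ is a set of $n$ jobs, $[M]$ is the set of machines, and $f$ is a symmetric monotone norm on $\R^d$ with $d\geq4$. A shorter vector is padded with zeros, and a longer one is evaluated on its $d$ largest entries. Algorithms access $f$ through a value oracle, and their running time may depend polynomially on $d$. Logarithms have base $2$.

\begin{definition}(\mnms~\cite{deng}) Job $j$ has size $p(i,j)\geq0$ on machine $i$. The load of a set $S\subseteq\calJ$ on machine $i$ is $c_i(S)=f((p(i,j))_{j\in S})$. We seek an assignment $\sigma:\calJ\to[M]$ minimizing $\max_ic_i(\sigma^{-1}(i))$.
\end{definition}

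\begin{definition}(\mnvs) Job $j$ has a vector $v_{ij}\in\R^d_{\geq0}$ on machine $i$, and $c_i(S)=f(\sum_{j\in S}v_{ij})$. The objective is the same.
\end{definition}

Each problem has its own parameter. We write $\oplus$ for concatenation, and $x^{\oplus r}$ for the concatenation of $r$ copies of $x$.

\begin{definition}
For an integer $1\leq T\leq\log d$, let $\kappa_T(f)$ be the maximum of $f(x_1\oplus\dots\oplus x_T)$ over non-negative vectors $x_t$ that have at most $d/2^T$ entries each and satisfy $f(x_t^{\oplus2^T})\leq1$. For larger $T$ let $\kappa_T(f)=0$. Put
\[\kappa(f)=\max\Big\{1,\max_T\kappa_T(f)\Big\},\qquad\kappa^*(f)=\Big(\sum_{h\geq0}\sqrt{\kappa_{2^h}(f)}\Big)^2.\]
\end{definition}

\begin{definition}
Let $\dim_\infty(f)$ be the largest number of vectors in $\R^d_{\geq0}$ that have disjoint supports, have norm $1$, and have a sum of norm at most $2$. Put $q(f)=2+\log\dim_\infty(f)$.
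\end{definition}

\begin{remark*}
The $L_p$ norm has $\kappa=1$ and $q\leq p+2$. The vectors in the last definition span a copy of $L_\infty$ with distortion $2$. For a norm on infinite sequences, $\dim_\infty$ is bounded over all $d$ exactly when the norm has finite cotype~\cite[Section 1.f]{lt}; we do not use this fact.
\end{remark*}

\subsection{Our Results}

Our main result locates the approximability of \mnms{} for every norm. Here and below, $c>0$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Let $f$ be a symmetric monotone norm on $\R^d$.
\begin{enumerate}
\item \mnms{} has a deterministic polynomial time algorithm with approximation factor $O(\log\log d+\kappa^*(f))$, which is $O(\kappa(f)(\log\log d)^2)$.
\item For every fixed $f$, it is NP-hard to approximate \mnms{} within $c\,\kappa(f)$. This holds for every symmetric monotone extension of $f$ to longer vectors.
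\end{enumerate}
\end{theorem}

For $d\leq n$, the first bound is $o(\log n)$ whatever the norm (see the remark in Section~\ref{sec:alg}). Our second result has no dependence on the dimension.

\begin{theorem}\label{thm:vector}
Let $f$ be a symmetric monotone norm on $\R^d$.
\begin{enumerate}
\item \mnvs{} has a randomized polynomial time algorithm that achieves the factor $O(q(f)^2)$ with high probability.
\item \mnms{} has a deterministic polynomial time $O(q(f))$-approximation.
\item For every fixed $f$, it is NP-hard to approximate \mnvs{} within $c\sqrt{q(f)}$.
\end{enumerate}
\end{theorem}

Items 1 and 3 give a dichotomy at once.

\begin{corollary}\label{cor:dichotomy}
Let $(f_d)$ be a family of symmetric monotone norms, with $f_d$ on $\R^d$, that can be evaluated in polynomial time. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, \mnvs{} for this family has a randomized polynomial time constant-factor approximation if and only if $\sup_d\dim_\infty(f_d)<\infty$.
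\end{corollary}

The theorems also decide the ordered norms with power-law weights. The case $a=1/2$ is, up to a constant factor, the bad example of~\cite{deng}.

\begin{corollary}\label{cor:power}
Fix $a\geq0$ and let $f(x)=\sum_{k=1}^nk^{-a}x^\da_k$, where $x^\da$ is $x$ sorted non-increasingly. Unless $\mathsf P=\mathsf{NP}$, \mnms{} has a deterministic polynomial time constant-factor approximation if and only if $a\neq1$.
\end{corollary}

\begin{remark*}
Two gaps remain. For \mnms, bounded $\kappa$ is necessary for a constant factor, but we only show that it suffices for $O((\log\log d)^2)$. For \mnvs, the best factor is determined only up to a polynomial in $q(f)$.
\end{remark*}

\subsection{Outline of Techniques and Contributions}

Suppose each machine samples $T$ configurations from a solution of the configuration LP. A job is then missed with probability about $e^{-T}$, so we expect the leftover jobs to be fractionally covered by configurations that are exponentially thinner. This explains the definition of $\kappa$. The obstacle is that all jobs of a configuration may be missed together, so the expectation says nothing about the worst machine.

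We overcome it by giving each configuration a measure on its jobs. A job first tries the configurations in which it is heaviest, and falls back on those in which it is lighter. Selecting a configuration then affects all machines together by at most a constant times its own mass. This is the column condition of Beck and Fiala~\cite{bf}. Coverage is not linear, so we track it by a quadratic potential. The compensating term in this potential and the choice of nearly uncorrelated directions are borrowed from Bansal~\cite{bansal}, and the deterministic weighting of constraints follows Levy, Ramadas and Rothvoss~\cite{lrr}. Ordering configurations by size also appears in work of Bamas, Garg and Rohwedder~\cite{bgr} on the Santa Claus problem.

For vector jobs we must construct suitable measures, which we do through an algorithmic form of a classical factorization argument due to Maurey (see~\cite{lt}). We must also solve the LP with only a value oracle. For this we combine the sparsification of Chakrabarty and Swamy~\cite{cs} with a comparison between independent and disjoint sums in the spirit of Johnson and Schechtman~\cite{js}.

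Our lower bounds superimpose several covering instances on the same machines, an idea of~\cite{abp}; the parameter $\kappa$ isolates the property of their norm that makes this work. To match $\kappa$ for an arbitrary norm, we need $T$ instances with gap $\Omega(T)$ and degree only $2^{O(T)}$. We build them from $2$-to-$1$ games, with a test related to the rainbow coloring test of Guruswami and Lee~\cite{gl}. A few spare machines remove the need for perfect completeness, which was an obstacle in~\cite{abp}.

\subsection{Other Related Work}

When loads are sums and the norm is taken across machines, every symmetric monotone norm admits a constant factor~\cite{cs}, and in fact $2+\epsilon$~\cite{is}. With arbitrary norms at both levels, the worst-case factor is $\Theta(\log n)$~\cite{dlr}. Online versions are studied in~\cite{kmps,cis}, and packing under a norm budget in~\cite{ais}.

For $f=L_\infty$, \mnvs{} is the usual vector scheduling problem. Harris and Srinivasan~\cite{hs} give an $O(\log d/\log\log d)$-approximation on unrelated machines. When $d$ is part of the input, Chekuri and Khanna~\cite{ck} rule out constant factors and Sandeep~\cite{sandeep} rules out $(\log d)^{1-\epsilon}$, under standard complexity assumptions. Corollary~\ref{cor:dichotomy} says that, among symmetric monotone norms, this example is the only obstruction to a constant factor for vector jobs.

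\section{Preliminaries}

All vectors to which $f$ is applied are non-negative. We write $\topl(u)$ for the sum of the $\ell$ largest entries of $u$, and $u|_A$ for $u$ with the entries outside $A$ set to zero. If $\topl(u)\leq\topl(v)$ for all $\ell$, then $f(u)\leq f(v)$~\cite[Chapter IV]{bhatia}.

In both problems, $c_i$ is monotone and subadditive. Hence $\opt\in[\rho,n\rho]$ for $\rho=\max_j\min_ic_i(\{j\})$, and by guessing and scaling we assume $1/2<\opt\leq1$. To guess a parameter always means to try all its values and keep the best schedule found.

\paragraph{Profiles.}
Let $\one\in\R^d$ be the all-ones vector, $\theta=1/f(\one)$ and $L=\lfloor\log d\rfloor+1$. Divide $[d]$ into the $L$ \emph{blocks} $(\lfloor d/2^{a+1}\rfloor,\lfloor d/2^a\rfloor]$, $0\leq a<L$. A \emph{profile} is a non-increasing vector $z\in\R^d$ with $f(z)\leq5$ that is constant on each block and takes values in $\{2^s\theta:0\leq s\leq L\}$. There are at most $4^L\leq4d^2$ profiles.

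A \emph{level} of $z$ is a maximal interval $I\subseteq[d]$ on which $z$ has a constant value $z_I$. A number $t\in(\theta,z_1]$ \emph{belongs to} the level $I$ if $z_I$ is the smallest value of $z$ that is at least $t$.

\begin{lemma}\label{lem:profile}
Let $u$ have any length and $f(u)\leq1$. There is a profile $z$ such that $u^\da_k\leq z_k$ for $k\leq d$, and at most $2|I|$ entries of $u$ belong to each level $I$.
\end{lemma}
\begin{proof}
Since $f(\one)\leq d\,f(e_1)$, all entries of $u$ are at most $d\theta$. On a block with first index $k$, let $z$ take the smallest permitted value that is at least $u^\da_k$. Then $u_k^\da\leq z_k\leq\theta+2u^\da_{\lceil k/2\rceil}$ for all $k\leq d$, so $f(z)\leq1+4f(u)\leq5$.

Fewer than $d$ entries of $u$ exceed $\theta$. So if $u^\da_k$ belongs to $I$, then $k\leq d$ and $z_I\leq z_k$, which gives $k\leq\max I$. Finally $\max I\leq2|I|$, because $I$ is a union of blocks.
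\end{proof}

\paragraph{Fractional covers.}
Suppose each machine $i$ has a list $\calC_i$ of job sets, called \emph{configurations}. A \emph{fractional cover of weight} $W\geq1$ for a job set $J$ is a solution $y\geq0$ of the configuration LP
\[\sum_{C\in\calC_i}y_C\leq W\quad\forall i\in[M],\qquad\qquad\sum_{i}\sum_{C\in\calC_i:\,j\in C}y_C\geq1\quad\forall j\in J.\]
A \emph{pricing routine} receives a machine $i$ and prices $\pi\in\R_{\geq0}^\calJ$. It returns a set $S$ with $\pi(S)\geq\frac18\max\{\pi(C):c_i(C)\leq1\}$. The next lemma is a standard application of multiplicative weights.

\begin{lemma}\label{lem:cover}
With $O(M\log 2n)$ calls to a pricing routine, one can compute a fractional cover of $\calJ$ of weight $36$ whose configurations are sets returned by the routine.
\end{lemma}
\begin{proof}
Start with unit prices and run $R=36\lceil\log2n\rceil$ rounds. In each round, call the routine for the machines in turn, treating the jobs already covered in this round as having price $0$. Let $Z$ be the set covered in the round. Each machine collects at least $1/8$ of the price of those jobs outside $Z$ that it receives in an optimal schedule. Thus $\pi(Z)\geq\pi(\calJ\setminus Z)/8$, that is, $\pi(Z)\geq\pi(\calJ)/9$. End the round by halving the prices in $Z$.

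The final total price is at most $n2^{-R/18}$. So each job is covered in at least $R/18-\log n\geq R/36$ rounds. Give every returned set the weight $36/R$.
\end{proof}

\section{Rounding Fractional Covers}

In this section every configuration $C$ carries a measure $\mu_C$ on its jobs. A cover has \emph{mass} at most $s$ if $\mu_C(C)\leq s$ for all $C$. A \emph{piece} of machine $i$ is a subset of some $C\in\calC_i$, with the inherited measure. Our algorithms select pieces until every job lies in one, and then send each job to a machine that has selected a piece containing it.

We rely on the following core lemma, which is proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Let $\calP$ be the list of configurations of a fractional cover of $U$ with weight $V$. Let $a_1,\dots,a_M$ be measures on $U$ such that $a_i(U)\leq1$ for all $i$, and $\sum_ia_i(P)\leq1$ for all $P\in\calP$. In deterministic polynomial time one can select $O(V)$ configurations of each machine so that the set $U'$ of uncovered jobs has $a_i(U')\leq1/8$ for all $i$.
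\end{lemma}

It lets us thin out all configurations at once, with only a small increase in weight.

\begin{lemma}\label{lem:peel}
Suppose we are given a fractional cover of weight $W$ and mass at most $s$, an integer $r\geq1$, and $\delta\in(0,1/2]$. One can select $O\big(\frac W\delta(r+\log\frac1\delta)\big)$ pieces of each machine, and find a fractional cover of the remaining jobs by pieces, with weight $\frac{1+\delta}{1-\delta}W$ and mass at most $2^{-r}s$. The algorithm is deterministic and runs in time polynomial in the input size and $r$. The total size of the configurations does not increase.
\end{lemma}
\begin{proof}
Scale so that $s=1$. Cap each $y_C$ at $1$, and delete jobs from configurations until each job is covered to an extent in $[1,2]$. Let $m_j$ be the largest number such that the configurations $C\ni j$ with $\mu_C(j)\geq m_j$ have total weight at least $\delta$. Put
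\[C^+=\{j\in C:\mu_C(j)\geq m_j\},\qquad C^-=\{j\in C:\mu_C(j)\leq m_j\}.\]
The sets $C^+$ cover every job to an extent at least $\delta$, and the sets $C^-$ to an extent at least $1-\delta$. Define
\[a_i(j)=\sum_{C\in\calC_i:\,j\in C}y_C\min\{\mu_C(j),m_j\}.\]
Each $a_i$ has total mass at most $W$, and $\sum_ia_i(j)\leq2m_j$. Writing $m(S)=\sum_{j\in S}m_j$, we have for every job set $U$
\begin{equation}\label{eq:twosides}
\sum_{C\in\calC_i}y_C\,m(C^+\cap U)\leq a_i(U),\qquad\sum_{C\in\calC_i}y_C\,\mu_C(C^-\cap U)\leq a_i(U).
\end{equation}

Let $U$ be the set of jobs not yet in a selected piece. We run rounds $t=0,\dots,R-1$, where $R=r+1+\lceil\log(1/\delta)\rceil$. Round $t$ has threshold $\tau=2^{-t}$, starts with $a_i(U)\leq W\tau$ for all $i$, and consists of two steps.

\emph{Step 1.} Consider the jobs $j\in U$ with $m_j>\tau$. Assign $j$ fractionally to machine $i$ to the extent $\sum_{C\in\calC_i:\,j\in C^+}y_C/\delta$. Each such job is assigned at least once in total, and by~\eqref{eq:twosides} each machine receives at most $W/\delta$. By integrality of bipartite flows, there is an integral assignment within the support with at most $\lceil W/\delta\rceil$ jobs per machine. Select these jobs as singleton pieces and remove them from $U$.

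\emph{Step 2.} Now $m_j\leq\tau$ on $U$. Greedily cut each $C^+\cap U$ into at most $1+m(C^+\cap U)/\tau$ parts $P$ with $m(P)\leq2\tau$, and give each part the weight $y_C/\delta$. By~\eqref{eq:twosides}, this is a fractional cover of $U$ of weight $2W/\delta$. Also $\sum_ia_i(P)\leq4\tau$, so Lemma~\ref{lem:core} applies to the measures $a_i/(4W\tau)$. It selects $O(W/\delta)$ parts per machine and leaves $a_i(U)\leq W\tau/2$, as the next round requires.

After the last round, $a_i(U)\leq\delta W2^{-r-1}$ for all $i$, and $m_j\leq2^{-r-1}$ on $U$. In particular $\mu_C(j)\leq2^{-r-1}$ on $C^-\cap U$. Cut each $C^-\cap U$ into at most $1+2^{r+1}\mu_C(C^-\cap U)$ parts of measure at most $2^{-r}$, and give each part the weight $y_C/(1-\delta)$. These parts cover $U$, and by~\eqref{eq:twosides} their weight on any machine is at most $(W+\delta W)/(1-\delta)$.
\end{proof}

\begin{corollary}\label{cor:holder}
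Let the loads $c_i$ be monotone and subadditive, and let $p\geq1$. Suppose a fractional cover of weight $W$ and mass at most $1$ satisfies $c_i(S)\leq\beta\,\mu_C(S)^{1/p}$ for all $S\subseteq C\in\calC_i$. Then an assignment with all loads $O(p\beta W)$ can be found in time polynomial in the input size and $p$.
\end{corollary}
\begin{proof}
Add $1/n$ to every $\mu_C(j)$, so that the mass is at most $2$. Apply Lemma~\ref{lem:peel} repeatedly with $\delta=1/2$ and $r=\lceil2p\rceil$. Application $h=0,1,\dots$ selects $O(3^hpW)$ pieces per machine, each of load at most $2\beta4^{-h}$. The sum over $h$ is $O(p\beta W)$. Once the mass is below $1/n$, all configurations are empty, so no job remains.
\end{proof}

\section{Maximum-of-Norm Makespan}

\subsection{The Algorithm}\label{sec:alg}

First assign every job that has size at most $\theta$ on some machine to such a machine. This adds at most $f(\theta\one)=1$ to each load, so from now on all sizes exceed $\theta$.

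To price machine $i$, go through the profiles $z$. For each level $I$, take the $|I|$ most expensive jobs whose sizes on $i$ belong to $I$, or all of them if there are fewer. By Lemma~\ref{lem:profile}, the best profile collects at least half the price of any set of load at most $1$. Lemma~\ref{lem:cover} therefore gives a fractional cover of weight $36$ with the following property.
\begin{quote}
$(\ast)$ Each configuration $C$ has a profile $z$ such that the size of every job of $C$ belongs to a level, and at most $|I|$ of these sizes belong to the level $I$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Set $\mu_C(j)=1/(L|I|)$ if the size of $j$ belongs to $I$. There are at most $L$ levels, so the mass is at most $1$. A piece of measure at most $2^{-T}/L$ has at most $2^{-T}|I|$ jobs in each level $I$. Hence $2^T$ copies of its size vector fit under $z$, and $f(z)\leq5$. By the definition of $\kappa_T$,
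\begin{equation}\label{eq:batch}
\text{any $T$ pieces of one machine, each of measure at most $2^{-T}/L$, have joint load at most $5\kappa_T$.}
\end{equation}
If $T>\log d$, such pieces are empty.

Let $\Lambda=2+\lceil\log L\rceil=\Theta(\log\log d)$, and let $T_0$ be the least power of two that is at least $\Lambda$. Apply Lemma~\ref{lem:peel} with $\delta=1/2$ and $r=T_0+\Lambda$. This selects $O(\Lambda)$ pieces per machine, each of load at most $5$, and leaves mass at most $2^{-T_0}/L$.

Next run a phase for each $T=T_0,2T_0,4T_0,\dots$ with $T\leq\log d$. There are at most $\Lambda$ phases. Phase $T$ starts with mass at most $2^{-T}/L$ and applies Lemma~\ref{lem:peel} with $r=T$ and $\delta=\delta_T$. Here $\delta_T$ is the smallest number in $\{2^{-1},\dots,2^{-\Lambda}\}$ that is at least $\frac12\sqrt{\kappa_T/\kappa^*}$. We guess these numbers among $\Lambda^\Lambda=O(d)$ possibilities. No job remains at the end.

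We have $\sum_T\delta_T\leq1+\Lambda2^{-\Lambda}\leq2$, and $\frac{1+\delta}{1-\delta}\leq e^{4\delta}$ for $\delta\leq1/2$. So the weight of the cover stays $O(1)$. Since $\log(1/\delta_T)\leq\Lambda\leq T$, phase $T$ selects $O(T/\delta_T)$ pieces per machine. By~\eqref{eq:batch}, their load is $O(\kappa_T/\delta_T)=O(\sqrt{\kappa_T\kappa^*})$, and these terms sum to $O(\kappa^*)$. Finally, $\kappa^*\leq\Lambda^2\kappa$, because the sum defining $\kappa^*$ has at most $\Lambda$ non-zero terms.
\end{proof}

\begin{remark*}
Always $\kappa_T\leq T$, by the triangle inequality. Also $\kappa_T=O((\log d)/T)$. To see this, let $u=(x_1\oplus\dots\oplus x_T)^\da$ and $R=\lfloor2^T/T\rfloor$. Some $x_t$ has at least $R^a/T$ entries of size at least $u_{R^a}$, so $x_t^{\oplus2^T}$ dominates the part of $u$ in positions $[R^a,R^{a+1})$. There are $O((\log d)/T)$ such parts, and each has norm at most $1$. The two bounds give $\kappa^*=O(\sqrt{\log d})$ for every $f$.
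\end{remark*}

\subsection{Hardness}

Both of our lower bounds start from the next lemma, which is proved in Appendix~\ref{app:hard}. Hypergraphs may have repeated edges.

\begin{lemma}\label{lem:hard}
There is an absolute integer constant $b$ with the following property. For every fixed integer $T\geq1$ and $\epsilon>0$, a polynomial time reduction maps a 3SAT formula to hypergraphs $E_1,\dots,E_T$ on a common vertex set $[M]$, each with $m$ edges and maximum degree at most $2^{bT}$, such that:
\begin{enumerate}
\item If the formula is satisfiable, $[M]$ has a coloring by $[T]$ in which, for each $t$, all but at most $\epsilon m$ edges of $E_t$ contain a vertex of color $t$.
\item Otherwise, for each $t$, every set of at most $M/16$ vertices is disjoint from at least $2^{-bT}m$ edges of $E_t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Normalize $f(e_1)=1$. We may assume $\kappa>b$, since otherwise $c\kappa<1$. Then $\kappa=\kappa_{T'}$ for some $T'\geq\kappa$. Let $T=\lfloor T'/b\rfloor$, and split the $T'$ vectors attaining $\kappa_{T'}$ into at most $2b$ groups of at most $T$ vectors. Take the group whose concatenation has the largest norm, pad it with zero vectors, and round its entries down to nearby rationals. We obtain $x=x_1\oplus\dots\oplus x_T$, with at most $d$ entries, such that
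\[\lambda:=f(x)\geq\frac{\kappa}{4b},\qquad f\big(x_t^{\oplus2^{bT}}\big)\leq1\quad\forall t.\]
All entries of $x$ are at most $1$, so $\lambda\leq f(\one)$.

Apply Lemma~\ref{lem:hard} with $\epsilon<2^{-bT}/d^2$. The machines are the vertices, together with $d\lfloor\epsilon m\rfloor$ spare machines. For each $t$, each position $k$ of $x$ that lies in $x_t$, and each $e\in E_t$, create a job $(k,e)$. Its size is the $k$-th entry of $x$ on the machines in $e$, it is $1$ on the spare machines, and it is $\lceil\lambda\rceil$ elsewhere.

Suppose the formula is satisfiable. Send each job arising from $e\in E_t$ to a vertex of color $t$ in $e$ if there is one, and otherwise to a spare machine of its own. A vertex of color $t$ receives at most $2^{bT}$ copies of each entry of $x_t$. So all loads are at most $1$.

Suppose it is unsatisfiable, and that some schedule has all loads below $\lambda/16$. Each spare machine then holds fewer than $d$ jobs, so together they hold fewer than $2^{-bT}m$. Every other job $(k,e)$ is on a vertex of $e$. By Lemma~\ref{lem:hard}, for each $k$, more than $M/16$ vertices hold a job of the form $(k,\cdot)$. Let $A_i$ be the set of positions $k$ for which vertex $i$ holds such a job. Then $\frac1M\sum_ix|_{A_i}\geq x/16$ coordinatewise. By convexity and monotonicity, some vertex $i$ has load at least $f(x|_{A_i})\geq\lambda/16$, a contradiction.

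The gap is at least $\kappa/(64b)$. We have evaluated $f$ only on vectors with at most $d$ entries, so the proof applies to every extension of $f$.
\end{proof}

\section{Maximum-of-Norm Vector Scheduling}

Since $q(f)\leq2+\log d$, we can guess $q=\lceil q(f)\rceil$. Note that $q\geq2$.

\subsection{Small Pieces Have Small Norm}

Let $D=\dim_\infty(f)+1\leq2^q$. Any $D$ disjointly supported vectors of norm at least $a$ have a sum of norm at least $2a$. By grouping, $D^r$ of them have a sum of norm at least $2^ra$. Taking $r=\lfloor(\log N)/q\rfloor$, we obtain for disjointly supported $u_1,\dots,u_N\in\R^d_{\geq0}$
\begin{equation}\label{eq:disjoint}
\min_tf(u_t)\leq2N^{-1/q}f(u_1+\dots+u_N).
\end{equation}

\begin{lemma}\label{lem:thin}
Let $z\in\R^d_{\geq0}$, and let $A\subseteq[d]$ be a random set with $\Pr[k\in A]\leq\epsilon$ for all $k$. Then $\E f(z|_A)\leq8\epsilon^{1/(2q)}f(z)$.
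\end{lemma}
\begin{proof}
Assume $f(z)=1$, and let $g(\epsilon)$ be the supremum of $\E f(z|_A)$ over all such random sets. Take $N=\lceil\epsilon^{-1/2}\rceil$ independent copies $A_1,\dots,A_N$ of $A$. Let $A'_t$ consist of the elements of $A_t$ that lie in no other copy. By~\eqref{eq:disjoint}, the $t$-th largest of the numbers $f(z|_{A'_1}),\dots,f(z|_{A'_N})$ is at most $2t^{-1/q}$, so their average is at most $4N^{-1/q}$. Each index lies in $A_t\setminus A_t'$ with probability at most $(N-1)\epsilon^2\leq\epsilon^{3/2}$. With $\eta=\epsilon^{1/(2q)}$, we get
\[g(\epsilon)\leq4\eta+g(\epsilon^{3/2}).\]
If $\eta\geq1/4$, the lemma is trivial. Otherwise iterate, noting that $g(\epsilon')\leq d\epsilon'$ tends to $0$ with $\epsilon'$. This gives $g(\epsilon)\leq4(\eta+\eta^{3/2}+\eta^{9/4}+\cdots)\leq8\eta$.
\end{proof}

\begin{lemma}\label{lem:measure}
Given a profile $z$, one can compute in polynomial time a linear function $\mu:\R^d\to\R$ with non-negative coefficients such that $\mu(z)\leq1$, and $f(u)\leq60\,\mu(u)^{1/(12q)}$ whenever $0\leq u\leq z$.
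\end{lemma}
\begin{proof}
Choose weights $\nu_I\geq0$ on the levels that minimize $\sum_I\nu_I$ subject to
\[\sum_{I\subseteq A}\nu_I\geq\Big(\frac{f(z|_A)}{8f(z)}\Big)^{4q}\qquad\text{for every non-empty union $A$ of levels.}\]
This LP has at most $2^L\leq2d$ constraints. We claim that its value is at most $1$. A dual solution is a vector $\lambda\geq0$ with $\sum_{A\supseteq I}\lambda_A\leq1$ for all $I$. For $r\geq0$, let $s_r$ be the total $\lambda$-weight of the sets with $f(z|_A)/f(z)\in(2^{-r-1},2^{-r}]$. If $s_r>0$, draw one of these sets in proportion to $\lambda$. Lemma~\ref{lem:thin} gives $2^{-r-1}\leq8s_r^{-1/(2q)}$, so $s_r\leq2^{2q(r+4)}$. Hence the dual value is at most $\sum_{r\geq0}2^{2q(r+4)}2^{-4q(r+3)}\leq1$.

Let $\bar u_I$ be the average of $u_k/z_k$ over $k\in I$, and put $\mu(u)=\sum_I\nu_I\bar u_I$. Let $0\leq u\leq z$, and let $\epsilon\in(0,1]$ satisfy $\mu(u)\leq\epsilon^3$. Split $u$ into three parts.
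\begin{itemize}
\item The levels with $\bar u_I>\epsilon^2$ have total $\nu$-weight at most $\epsilon$. By the LP constraint, they contribute at most $40\epsilon^{1/(4q)}$.
\item In the other levels, let $A$ be the set of indices with $u_k>\epsilon z_k$. Then $|A\cap I|\leq\epsilon|I|$ for every $I$, so $\lfloor1/\epsilon\rfloor\geq1/(2\epsilon)$ disjoint permuted copies of $z|_A$ fit under $z$. By~\eqref{eq:disjoint}, $f(z|_A)\leq10(2\epsilon)^{1/q}\leq15\epsilon^{1/q}$.
\item The rest of $u$ is at most $\epsilon z$ and contributes at most $5\epsilon$.
\end{itemize}
Thus $f(u)\leq60\epsilon^{1/(4q)}$. Let $\epsilon$ decrease to $\mu(u)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}, item 2]
Take the cover of Section~\ref{sec:alg}. By $(\ast)$, the sizes in a configuration $C$ can be placed in distinct coordinates under its profile. Let $\mu_C(j)$ be the value that the function of Lemma~\ref{lem:measure} takes on the one-entry vector of $j$. Apply Corollary~\ref{cor:holder} with $p=12q$ and $\beta=60$.
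\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
If $a>1$, then $f$ is within a constant factor of $L_\infty$, and it suffices to send each job to a machine where it is smallest.

If $a<1$, let $p=1/(1-a)$. Up to a factor depending only on $a$, the norm $f(x)$ equals $g(x)=\int_0^\infty|\{k:x_k>t\}|^{1/p}\,dt$. For disjointly supported vectors, Minkowski's inequality gives $g(\sum_su_s)^p\geq\sum_sg(u_s)^p$. So $\dim_\infty(f)$ is bounded in terms of $a$, and item 2 of Theorem~\ref{thm:vector} applies. (Rounding the weights to rationals does not affect this.)

If $a=1$, let $H$ denote the harmonic numbers and put $N_t=2^{T2^t}$. Let $x_t$ consist of $N_t$ entries equal to $1/H(2^TN_t)$. Then $f(x_t^{\oplus2^T})=1$, while
\[f(x_1\oplus\dots\oplus x_T)\geq\sum_{t=1}^T\frac{H(N_t)-H(N_{t-1})}{H(2^TN_t)}=\Omega(T).\]
So $\kappa$ is unbounded as the dimension grows, and item 2 of Theorem~\ref{thm:main} excludes every constant factor.
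\end{proof}

\subsection{Pricing Vector Jobs}

\begin{lemma}\label{lem:pricing}
\mnvs{} has a randomized polynomial time pricing routine that succeeds with high probability and returns only sets of load at most $\beta=O(q)$.
\end{lemma}
\begin{proof}
Fix the machine and write $v_j=(v_{jk})_{k\in[d]}$ for the job vectors. Discard the jobs with $f(v_j)>1$. Let $C^\star$ be a most expensive set of load at most $1$.

For each pair of profiles $(z,z')$ we set up an LP. Let $b_{jI}$ be the number of entries of $v_j$ that belong to the level $I$ of $z$. Omit $j$ if it has an entry above $z_1$, or if $b_{jI}>2|I|$ for some $I$. Over the other jobs, maximize $\sum_j\pi_jx_j$ subject to $0\leq x_j\leq1$ and
\[\sum_jb_{jI}x_j\leq2|I|\quad\forall I,\qquad\qquad\topl\Big(\sum_jx_jv_j\Big)\leq\topl(z')\quad\forall\ell\in[d].\]
The second family of constraints can be separated by sorting. Any $\ell$ entries of the vectors $v_j$ lie in at most $\ell$ coordinates, so $f(\bigoplus_{j\in C^\star}v_j)\leq f(\sum_{j\in C^\star}v_j)\leq1$. Lemma~\ref{lem:profile}, applied to this concatenation and this sum, gives a pair $(z,z')$ for which $C^\star$ is feasible.

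Fix this pair and an optimal $x$. Form $S$ by including each $j$ independently with probability $x_j$. We show that the expected load of $S$ is $O(q)$. If $Y$ is a sum of independent $[0,1]$-valued variables and $\E Y\leq1$, then $\E2^Y\leq e$, and so
\begin{equation}\label{eq:tail}
\Pr[Y\geq t]\leq3\cdot2^{-t}.
\end{equation}
Let $w=\theta\one+\sum_jx_jv_j$, so that $f(w)\leq6$. Call the entry $v_{jk}$ \emph{low} if $v_{jk}\leq w_k$, and \emph{high} otherwise.

\emph{Low entries.} Let $u_k$ be the sum of the sampled low entries in coordinate $k$, and let $A_t=\{k:u_k>tw_k\}$. Then $u\leq\sum_{t\geq0}w|_{A_t}$, and $\Pr[k\in A_t]\leq3\cdot2^{-t}$ by~\eqref{eq:tail}. Lemma~\ref{lem:thin} gives $\E f(u)\leq48\sum_{t\geq0}(3\cdot2^{-t})^{1/(2q)}=O(q)$.

\emph{High entries.} Every high entry belongs to a level of $z$. In each coordinate, the expected number of sampled high entries is at most $1$. Fix a level $I$ and let $Y_I=\sum_{j\in S}b_{jI}$. In each coordinate, give the sampled high entries that belong to $I$ the ranks $1,2,\dots$ in any order. For $r=1,2,\dots$ in turn, split the entries of rank $r$ into as few groups of size at most $|I|$ as possible. Number all these groups consecutively, starting from $1$.

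At most $r+Y_I/|I|$ groups have rank at most $r$. So if group $t$ exists, then either $Y_I>t|I|/2$ or its rank is at least $t/2$. The first event has probability at most $3\cdot2^{-t/4}$, by~\eqref{eq:tail} applied to $Y_I/(2|I|)$. An entry has rank at least $t/2$ only if at least $t/2-1$ other sampled jobs have a high entry in its coordinate. Given that its own job is sampled, this has probability at most $6\cdot2^{-t/2}$. Hence the size $G_{I,t}$ of group $t$ satisfies
\[\E G_{I,t}\leq3|I|2^{-t/4}+12|I|2^{-t/2}\leq15|I|2^{-t/4}.\]

Let $u^{(t)}\in\R^d$ be the contribution of the $t$-th groups of all levels. In any coordinate it contains at most one entry from each level. The values $z_I$ differ by factors of at least $2$, so this coordinate is at most twice the largest $z_I$ present in it. By symmetry of $f$, we get $f(u^{(t)})\leq2f(z|_A)$, where $A$ consists of $G_{I,t}$ uniformly random indices of each level $I$. Lemma~\ref{lem:thin} gives $\sum_t\E f(u^{(t)})\leq80\sum_t(15\cdot2^{-t/4})^{1/(2q)}=O(q)$.

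\emph{The price.} By Markov's inequality, for a suitable $\beta=O(q)$ the load of $S$ exceeds $\beta$ with probability at most $1/4$. If some job has price at least $\pi(C^\star)/8$, it is a valid answer on its own. Otherwise, let $P\geq\pi(C^\star)$ be the LP value. Then $\pi(S)$ has mean $P$ and variance at most $P^2/8$, so $\pi(S)\geq P/2$ with probability at least $1/2$. Thus $S$ is a valid answer with probability at least $1/4$. The routine samples repeatedly for every pair of profiles, and returns the most expensive singleton or sample of load at most $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}, item 1]
Lemmas~\ref{lem:cover} and~\ref{lem:pricing} give a fractional cover of weight $36$ in which all configurations have load at most $\beta=O(q)$. For $C\in\calC_i$, Lemma~\ref{lem:profile} gives a profile that dominates $\sum_{j\in C}v_{ij}/\beta$ after a permutation of the coordinates. Take $\mu$ from Lemma~\ref{lem:measure}, in the permuted coordinates, and set $\mu_C(j)=\mu(v_{ij}/\beta)$. The mass is at most $1$, and $c_i(S)\leq60\beta\mu_C(S)^{1/(12q)}$ for $S\subseteq C$. Corollary~\ref{cor:holder} gives loads $O(q\beta)=O(q^2)$.
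\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:vector}, item 3]
We may assume that $q(f)$ is large. Let $T=\Omega(\sqrt{q(f)})$ be the largest integer with $2^{bT^2}\leq\dim_\infty(f)$, and apply Lemma~\ref{lem:hard} with $\epsilon<2^{-bT}/T^2$. We first build an instance for the $L_\infty$ norm, with coordinates indexed by the tuples $\xi\in[2^{bT}]^T$.

The machines are the vertices and $T\lfloor\epsilon m\rfloor$ spare machines. Each edge $e\in E_t$ is a job of \emph{type} $t$. For each vertex $i$ and type $t$, give distinct numbers in $[2^{bT}]$ to the edges of $E_t$ containing $i$. On a vertex $i\in e$, job $e$ has the indicator vector of the tuples $\xi$ in which $\xi_t$ is its number. It has the all-ones vector on the spare machines, and $T$ times that vector elsewhere. If vertex $i$ receives only edges containing it, its load is exactly the number of types it receives.

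If the formula is satisfiable, the coloring gives a schedule with all loads at most $1$, as before. Otherwise, suppose all loads are below $T/16$. The spare machines hold fewer than $2^{-bT}m$ jobs, and every other job is on one of its own vertices. So each type appears on more than $M/16$ vertices, and some vertex receives more than $T/16$ types, a contradiction.

Finally, take $2^{bT^2}$ of the vectors in the definition of $\dim_\infty(f)$, and round them down by at most a factor $2$ to rational vectors $w_\xi$. For $a\geq0$ we have $\frac12\|a\|_\infty\leq f(\sum_\xi a_\xi w_\xi)\leq2\|a\|_\infty$. Replacing each job vector $a$ by $\sum_\xi a_\xi w_\xi$ gives an instance for $f$ with gap $T/64$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ais} D. Aleman Espinosa, S. Ibrahimpur, C. Swamy. Approximation algorithms for norm-budgeted packing problems. arXiv:2607.12437, 2026.
\bibitem{abp} N. Ayyadevara, N. Bansal, M. Prabhu. On minimizing generalized makespan on unrelated machines. APPROX 2023.
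\bibitem{bgr} \'E. Bamas, P. Garg, L. Rohwedder. The submodular Santa Claus problem in the restricted assignment case. ICALP 2021.
\bibitem{bansal} N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.
\bibitem{bf} J. Beck, T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 1981.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 1982.
\bibitem{cs} D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.
\bibitem{ck} C. Chekuri, S. Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.}, 2004.
\bibitem{cis} Q. Chen, S. Im, S. Sirri. Online load balancing under symmetric norms. arXiv:2612.37579, 2026.
\bibitem{deng} S. Deng. Generalized load balancing and clustering problems with norm minimization. arXiv:2011.00817, 2020.
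\bibitem{dlr} S. Deng, J. Li, Y. Rabani. Generalized unrelated machine scheduling problem. SODA 2023.
\bibitem{dkkms} I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra. Towards a proof of the 2-to-1 games conjecture? STOC 2018.
\bibitem{dmr} I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. \emph{SIAM J. Comput.}, 2009.
\bibitem{gl} V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica}, 2018.
\bibitem{hs} D. G. Harris, A. Srinivasan. The Moser--Tardos framework with partial resampling. \emph{J. ACM}, 2019.
\bibitem{is} S. Ibrahimpur, C. Swamy. Minimum-norm load balancing is (almost) as easy as minimizing makespan. ICALP 2021.
\bibitem{js} W. B. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. \emph{Ann. Probab.}, 1989.
\bibitem{kmps} T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. FOCS 2025.
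\bibitem{kms} S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. FOCS 2018.
\bibitem{lst} J. K. Lenstra, D. B. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.}, 1990.
\bibitem{lrr} A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO 2017.
\bibitem{lt} J. Lindenstrauss, L. Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.
\bibitem{mr} D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 2010.
\bibitem{mossel} E. Mossel. Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.}, 2010.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $N=|\calP|$ and $K=160$. We move a point $x\in[0,1]^\calP$ from $x^0_P=\min\{1,Ky_P\}$ to an integral point, and select the sets that end at $1$. A set is \emph{alive} while $0<x_P<1$, and only alive sets move. A job that lies in a set with $x_P^0=1$ is certain to be covered, so we delete it. Every other job has $X_j:=\sum_{P\ni j}x^0_P\geq K$.

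\paragraph{The potentials.}
Define the non-negative functions
\[\psi_j(x)=\Big(1-\frac1{X_j}\sum_{P\ni j}x_P\Big)^2+\frac2{X_j^2}\sum_{P\ni j}x_P(1-x_P),\qquad\Psi_i(x)=\sum_ja_i(j)\psi_j(x).\]
Initially $\Psi_i(x^0)\leq2/K$. Let $\chi_j$ be the indicator vector of the sets containing $j$, and let $A_i=\sum_ja_i(j)X_j^{-2}\chi_j\chi_j^{\mathsf T}$, which is positive semidefinite. Then
\[\Psi_i(x+sv)=\Psi_i(x)+s\langle\nabla\Psi_i(x),v\rangle+s^2h_i(v),\qquad h_i(v)=v^{\mathsf T}(A_i-2\diag A_i)v.\]
For a unit vector $v$, the hypothesis $\sum_ia_i(P)\leq1$ gives $\sum_i|h_i(v)|\leq2\sum_i\operatorname{tr}A_i\leq2N/K^2\leq N$.

\paragraph{One step.}
Suppose $N'\geq1$ sets are alive. A machine is \emph{guarded} if more than $4$ of its sets are alive. A measure $a_i$ is \emph{active} if $\sum_{P\text{ alive}}a_i(P)>4$. There are fewer than $N'/4$ guarded machines and fewer than $N'/4$ active measures, and neither status is ever regained.

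Consider the vectors supported on the alive sets that sum to zero on each guarded machine and are orthogonal to $\nabla\Psi_i(x)$ for each active $a_i$. They form a subspace $Y$ of dimension greater than $N'/2$.

Let $e_i=\max\{0,\Psi_i(x)-\Psi_i(x^0)\}$, and let $A$ be the restriction of $\sum_{a_i\text{ active}}e_iA_i$ to the alive sets. Delete the zero rows and columns of $A$ and scale it symmetrically to have unit diagonal. The result is positive semidefinite with trace at most $N'$, so at most $N'/2$ of its eigenvalues exceed $2$. By Sylvester's law of inertia, $A-2\diag A$ has at most $N'/2$ positive eigenvalues, so it is not positive definite on $Y$. An eigenvector computation thus gives a unit vector $v\in Y$ with
\begin{equation}\label{eq:direction}
\sum_{a_i\text{ active}}e_ih_i(v)\leq0.
\end{equation}
Choose its sign so that $\langle x,v\rangle\geq0$. Move to $x+sv$, where $s$ is the largest number not exceeding $\gamma=1/(2KN^2)$ for which the point stays in $[0,1]^\calP$.

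Each step increases $\|x\|_2^2$ by at least $s^2$, so the values $s^2$ sum to at most $N$. Each step with $s<\gamma$ makes a coordinate integral. Hence the walk ends within $N+N/\gamma^2$ steps.

\paragraph{The potentials stay small.}
If $a_i$ is active before a step, its new $e_i$ is at most $|e_i+s^2h_i(v)|$. By~\eqref{eq:direction}, the sum of $e_i^2$ over these measures grows by at most $s^4\sum_ih_i(v)^2\leq s^4N^2$. The sum starts at $0$ and cannot increase when a measure becomes inactive, so it never exceeds $\gamma^2N^3\leq1/(4K^2)$. Therefore $\Psi_i(x)\leq3/K$ at the first moment when $a_i$ is inactive.

\paragraph{Conclusion.}
Fix $i$ and consider that moment. Let $n_j$ be the number of alive sets containing $j$, so that $\sum_ja_i(j)n_j\leq4$. A job $j\in U'$ lies in no set with $x_P=1$, and hence $\sum_{P\ni j}x_P\leq n_j$. So either $n_j\geq K/2$ or $\psi_j(x)\geq1/4$. By Markov's inequality,
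\[a_i(U')\leq\frac8K+\frac{12}K=\frac18.\]
While a machine is guarded, the sum of its coordinates keeps its initial value, which is at most $KV$. Afterwards at most $4$ of them change. So it selects at most $KV+4$ sets.

The number of steps is polynomial, and the bounds on $\Psi_i$ and on the number of selected sets have constant slack. It therefore suffices to carry out the walk with polynomially many bits of precision.\qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

For a function $\Phi$ on a product probability space, with Efron--Stein decomposition $\Phi=\sum_B\Phi^B$, let $\Inf_a^{\leq D}(\Phi)=\sum_{B\ni a,\,|B|\leq D}\|\Phi^B\|_2^2$. If $\Phi$ takes values in $[0,1]$, these influences sum to at most $D$. We use two known results.

\begin{theorem}[$2$-to-$1$ games with imperfect completeness~\cite{dkkms,kms}]\label{thm:games}
For every $\eta>0$ there is an $R$ for which the following problem is NP-hard. We are given a bipartite multigraph $(U,V,E)$ and, for each edge $e=(u,v)$, a map $\pi_e:[2R]\to[R]$ under which every element has two preimages. A labeling $\sigma$ of $U$ by $[R]$ and of $V$ by $[2R]$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. Decide whether some labeling satisfies at least a $1-\eta$ fraction of the edges, or none satisfies more than an $\eta$ fraction.
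\end{theorem}

\begin{theorem}[\cite{dmr,borell}]\label{thm:dmr}
For every $\mu>0$ there are $\tau>0$ and $D$ such that the following holds for all $R$. Let $(\alpha,\beta)$ be uniform among the pairs of strings in $\{0,1,2\}^R$ that differ in every coordinate. Let $F,G:\{0,1,2\}^R\to[0,1]$ have means at least $\mu$, and suppose $\min\{\Inf_a^{\leq D}(F),\Inf_a^{\leq D}(G)\}<\tau$ for all $a$. Then $\E[F(\alpha)G(\beta)]\geq\mu^4/2$.
\end{theorem}

The second statement is the Gaussian comparison theorem of~\cite{dmr} for the random walk on a triangle, whose non-trivial eigenvalues are $-1/2$. Its Gaussian term is at least $\mu^4$ by Borell's reverse hypercontractive inequality.

\paragraph{Tuples.}
Fix $\tau$ and $D$ for $\mu=4^{-T}$. Take a game from Theorem~\ref{thm:games} with $\eta<\min\{\epsilon,\frac14(\tau/(4D))^2\}$. The \emph{points} are the pairs $(u,x)$ with $u\in U$, $x\in[T]^R$, and the pairs $(v,y)$ with $v\in V$, $y\in[T]^{2R}$.

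Fix a color $t$. A \emph{column} is an element of $[T]^{2T}$. A uniform column misses $t$ with probability at most $e^{-2}<1/6$. Let $P_1=P_2$ be uniform on the columns containing $t$. Let $Q_1=Q_2$ be uniform on the pairs of columns that both contain $t$. Both supports have density at least $2/3$, so there are distributions $P_0$ and $Q_0$ for which $(P_0+P_1+P_2)/3$ and $(Q_0+Q_1+Q_2)/3$ are uniform.

A random \emph{tuple of type $t$} is generated as follows. Choose $e=(u,v)\in E$ uniformly, and choose $(\alpha,\beta)$ as in Theorem~\ref{thm:dmr}. Independently for each $a\in[R]$, draw column $a$ of a matrix $X$ from $P_{\alpha_a}$, and draw the two columns $\pi_e^{-1}(a)$ of a matrix $Y$ from $Q_{\beta_a}$. The tuple consists of the $4T$ points obtained by pairing $u$ with the rows of $X$ and $v$ with the rows of $Y$.

Given $e$, each of $X$ and $Y$ is uniformly distributed. So the distribution $\omega$ of a random member of a random tuple does not depend on $t$.

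\paragraph{Completeness.}
Given a labeling $\sigma$, color the point $(w,x)$ with $x_{\sigma(w)}$. Suppose $\sigma$ satisfies $e$, and let $a=\sigma(u)$. One of $\alpha_a,\beta_a$ is non-zero, so column $\sigma(u)$ of $X$ or column $\sigma(v)$ of $Y$ contains $t$. Thus, in the satisfiable case, a tuple of type $t$ contains the color $t$ with probability at least $1-\epsilon$.

\paragraph{Soundness.}
In the unsatisfiable case, let $Z$ be a set of points with $\omega(Z)\leq1/8$. We claim that a tuple of type $t$ avoids $Z$ with probability at least $\delta=\mu^4/8$.

For a vertex $w$, let $\Phi_w$ be the indicator that a matrix has no row $x$ with $(w,x)\in Z$, viewed as a function of the columns. By Markov's inequality, for at least half of the edges $e=(u,v)$, the set $Z$ contains at most half of the points of $u$ and at most half of the points of $v$. The rows of a uniform matrix are independent, so for these edges $\Phi_u$ and $\Phi_v$ have means at least $2^{-2T}=\mu$.

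Given $e$, put $F(\alpha)=\E[\Phi_u(X)\mid\alpha]$ and $G(\beta)=\E[\Phi_v(Y)\mid\beta]$. The tuple avoids $Z$ with probability $\E[F(\alpha)G(\beta)]$. Coordinatewise conditional expectation commutes with the Efron--Stein decomposition and contracts $L_2$ norms (see~\cite{mossel}). Therefore
\[\Inf_a^{\leq D}(F)\leq\Inf_a^{\leq D}(\Phi_u),\qquad\Inf_a^{\leq D}(G)\leq\sum_{a'\in\pi_e^{-1}(a)}\Inf_{a'}^{\leq2D}(\Phi_v).\]
For each $w$, list the labels $a$ with $\Inf_a^{\leq2D}(\Phi_w)\geq\tau/2$. There are at most $4D/\tau$ of them. If $e$ violates the influence condition of Theorem~\ref{thm:dmr}, then random labels from the lists satisfy $e$ with probability at least $(\tau/(4D))^2$. By the choice of $\eta$, fewer than a quarter of the edges violate it. So at least a quarter of the edges have $\E[F(\alpha)G(\beta)]\geq\mu^4/2$, which proves the claim.

\paragraph{Reducing the degree.}
We combine the expander method of~\cite{mr} with a hitting set. Given $e$, all the probabilities above are rational with bounded denominators. So we can represent each type by a list of $m_0$ tuples, where $m_0$ is polynomial and independent of $t$. A point $p$ occurs $4Tm_0\,\omega(p)$ times in each list. Create that many vertices for $p$, and for each type identify them with the occurrences of $p$. There are $M=4Tm_0$ vertices in total.

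Let $\lambda^2=\delta/(128T)$. On the vertices of each point, place a $\Delta$-regular multigraph whose non-trivial normalized eigenvalues are at most $\lambda$ in absolute value. Powers of explicit constant-degree expanders achieve this with $\Delta=\lambda^{-O(1)}=2^{O(T)}$.

Fix a list $H$ of $h=4T\Delta\cdot4^{4T}$ elements of $[\Delta]^{4T}$ that meets every product set whose sides all have size at least $\Delta/4$. Such a list exists: there are at most $2^{4T\Delta}$ product sets, and a random list misses a given one with probability at most $e^{-4T\Delta}$. The list depends only on $T$.

For each tuple of type $t$, with occurrences $o_1,\dots,o_{4T}$, and each $\xi\in H$, put into $E_t$ the edge formed by the $\xi_s$-th neighbors of the $o_s$, $s\in[4T]$. Then $E_t$ has $m=hm_0$ edges and maximum degree at most $\Delta h=2^{O(T)}$. Giving each vertex the color of its point proves item 1.

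For item 2, let $Z'$ be a set of at most $M/16$ vertices. Let $Z$ be the set of points that have more than half of their vertices in $Z'$, so that $\omega(Z)\leq1/8$. Call an occurrence of a point outside $Z$ \emph{bad} if more than $3/4$ of its neighbors lie in $Z'$. By the eigenvalue bound and Chebyshev's inequality, at most $16\lambda^2M=\delta m_0/2$ occurrences are bad. By the soundness claim, at least $\delta m_0/2$ tuples of type $t$ avoid $Z$ and contain no bad occurrence. For each of them, some $\xi\in H$ yields an edge disjoint from $Z'$. These edges form at least a $\delta/(2h)=2^{-O(T)}$ fraction of $E_t$.

None of the constants in the exponents depends on $T$ or $\epsilon$, so the lemma holds for a sufficiently large absolute constant $b$.\qed

\end{document}
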